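# The Round Complexity of Distributed Offline Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning in a linear Markov decision process of horizon $H$ when the $N$ logged episodes are stored at separate sites. Backward induction matches the accuracy of pooled least-squares value iteration with communication logarithmic in $N$, but it needs $H$ sequential rounds. We determine when these rounds are necessary. In general, none can be saved: there are two-site problems that $H$ rounds solve with $\mathrm{poly}(H,\log N)$ bits, while every randomized protocol with $H-1$ rounds needs $N/\mathrm{poly}(H,\log N)$ bits to reach even constant accuracy. If the pooled data cover the feature space well, we give a protocol that retains the pooled accuracy in $R$ rounds with communication proportional to $N^{1/R}$, and we prove that this exponent is optimal for every $R<H$. In this regime $O(\log N)$ rounds suffice for any horizon. If each site has good coverage on its own, one round with polylogarithmic communication suffices.

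## 1 Introduction

Offline reinforcement learning (RL) aims to learn a good policy from previously logged episodes. For large state and action spaces, the standard tractable model is the linear Markov decision process (MDP) (Jin et al., 2020). Its basic algorithm is least-squares value iteration (LSVI), which solves one regression per step, from the last step to the first. The statistical behavior of LSVI and its pessimistic variants is well understood when all data are in one place (Jin et al., 2021; Yin et al., 2022).

Logged data are often held by several sites, such as hospitals that follow different treatment policies. The actions needed to evaluate a policy may then be covered only by the union of the logs. Existing methods handle this in two ways. Single-round methods exchange summaries that each site computes alone (Ziomek et al., 2022; Zhou et al., 2024). Interactive methods use a number of exchanges that grows linearly with the horizon (Woo et al., 2024; Liang et al., 2026).

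The horizon enters because the regression labels at step $h$ depend on the solution at step $h+1$. This dependence is a property of one algorithm, however, and does not rule out others. The horizon-dependent round lower bound of Salgia and Chi (2024) likewise concerns a class of Q-learning methods with intermittent averaging. To our knowledge, the following question has remained open:

> *Does a communication-efficient learner need one round of interaction for each step of the horizon?*

There are two obstacles to an answer. First, a lower bound must carry hidden information through $H$ Bellman backups. A backup averages the next value function, and an average can be approximated from a few samples. A direct encoding of pointer chasing therefore loses a large factor of its signal at every step. Second, a protocol with fewer than $H$ rounds must summarize the step-$h$ data before the labels are known, and must later repair the resulting error without seeing most of the data.

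We answer the question in terms of coverage. Our contributions are as follows.

**Necessity of $H$ rounds.** Under weak coverage, any protocol with $H-1$ rounds must send nearly as many bits as the raw data contain (Theorem 1). The construction hides each pointer in a small difference between the transition laws seen by two sites, and loses only an $O(1/H)$ fraction of the signal per step.

**A tight trade-off under strong pooled coverage.** We correct outdated regression responses with a small random sample of transitions. This preserves the pooled accuracy in $R$ rounds at a cost proportional to $N^{1/R}$ (Theorem 2). The exponent is optimal for every $R<H$ (Theorem 3).

**One round under local coverage.** With a local warm start, the same algorithm needs a single round (Theorem 4).

The table summarizes the results for two sites, when the horizon, the dimension and the description length of a transition are polylogarithmic in $N$. The coefficient $\kappa$ is defined in Section 3, and smaller values mean better coverage.

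| Coverage | Rounds | Bits, up to polylogarithmic factors |
|---|---|---|
| pooled, any $\kappa$ | $H$ | $O(1)$ (backward induction) |
| pooled, $\kappa=\sqrt N/\mathrm{polylog}\,N$ | any $R<H$ | $\Theta(N)$ |
| pooled, $\kappa=\mathrm{polylog}\,N$ | any $R<H$ | $\Theta(N^{1/R})$ |
| local, $\kappa=\mathrm{polylog}\,N$ | $1$ | $O(1)$ |

## 2 Related Work

**Distributed and Federated RL.** Ziomek et al. (2022) prove bit lower bounds for value prediction in one round. Zhou et al. (2024) give a single-round method for multi-site offline RL with linear models. Woo et al. (2024) show that collective coverage suffices in tabular MDPs, using $\widetilde O(H)$ rounds. For online linear MDPs, Liang et al. (2026) synchronize one step at a time, in backward order, so that labels are never outdated. Their procedure gives our $H$-round baseline. Shihab (2026) proves round lower bounds for distributed dynamic programming that arise from distances in a network. In our model all sites are adjacent to the server, and the obstruction is message length.

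**Variance Reduction and Surrogate Problems.** Our algorithm combines reference value functions (Sidford et al., 2018) with the idea of solving a small surrogate problem corrected by full-data statistics (Shamir et al., 2014; Jordan et al., 2019). Trade-offs of the form $N^{\Theta(1/R)}$ are also known for selection and low-dimensional linear programming (Munro and Paterson, 1980; Assadi et al., 2019).

**Communication Lower Bounds.** Theorem 3 reduces from pointer chasing and uses the information argument of Nisan and Wigderson (1993). In Theorem 1, each step is a statistical relative of the gap-$\ell_\infty$ problem (Bar-Yossef et al., 2004). The gradient bound in its proof is of the type used by Barnes et al. (2020) to control Fisher information. Revealing one hidden object per round is a pattern familiar from parallel convex optimization (Nemirovski, 1994). Here it must be established for arbitrary messages instead of oracle answers.

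## 3 Preliminaries

**Episodic MDPs.** The state set $\mathcal X$ and action set $\mathcal A$ are finite. An episode starts at a fixed state $x_1$ and has $H$ transitions, governed by unknown kernels $\mathbb P_h$. The rewards $r_h:\mathcal X\times\mathcal A\to[0,1]$ and the terminal reward $r_{H+1}:\mathcal X\to[0,1]$ are known. We write $V_h^\pi$ and $V_h^\star$ for the value of a policy $\pi$ and the optimal value. They lie in $[0,2H]$ and equal $r_{H+1}$ at step $H+1$. The suboptimality of $\pi$ is $V_1^\star(x_1)-V_1^\pi(x_1)$.

**Definition 1 (Linear MDP).** There are a known map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ and unknown maps $\mu_h:\mathcal X\to\mathbb R^d$ such that
$$\mathbb P_h(x'\mid x,a)=\langle\phi(x,a),\mu_h(x')\rangle .$$
Moreover, $\|\phi(x,a)\|_2\le1$ and $\|\sum_x f(x)\mu_h(x)\|_2\le\sqrt d\,\|f\|_\infty$ for every $f$.

To count bits, we assume that features and rewards have entries in $2^{-p}\mathbb Z$ for an integer $p\ge1$. The *specification* of a problem consists of everything that is known: $\mathcal X,\mathcal A,H,x_1,\phi$, the rewards, and the sample sizes.

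**Distributed Data.** There are $M$ sites. Site $m$ holds $n=N/M$ independent episodes of the same MDP, generated by its own behavior policy. Let $\mathcal D_h^m$ be its multiset of step-$h$ transitions $(x,a,x')$, and put
$$\Sigma_h^m=\sum_{\mathcal D_h^m}\phi(x,a)\phi(x,a)^\top,\qquad b_h^m(V)=\sum_{\mathcal D_h^m}\phi(x,a)V(x'),\qquad \Lambda_h=I+\sum_m\Sigma_h^m .$$

**Definition 2 (Coverage).** Let $1\le\kappa\le\sqrt N$. The data have *pooled coverage* $\kappa$ if, for all $x,a,h$,
$$\phi(x,a)\phi(x,a)^\top\preceq\frac{\kappa^2}{N}\sum_m\Sigma_h^m .$$
They have *local coverage* $\kappa$ if $\phi(x,a)\phi(x,a)^\top\preceq(\kappa^2/n)\Sigma_h^m$ for all $x,a,h,m$.

Local coverage implies pooled coverage, which implies $\|\phi(x,a)\|_{\Lambda_h^{-1}}\le\kappa/\sqrt N$. If the pooled empirical second-moment matrices have smallest eigenvalue at least $\lambda_0$, one can take $\kappa=\lambda_0^{-1/2}$.

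**Protocols.** In each round, all sites simultaneously send self-delimiting messages to a server, which then replies. After $R$ rounds the server outputs a policy. The cost $B$ is the worst-case total number of bits. Our lower bounds count only bits sent by the sites, and allow public randomness and unlimited computation.

A protocol is *$(\varepsilon,\delta)$-accurate* under a coverage condition if, for every linear MDP with the given specification and all behavior policies,
$$\Pr(\text{the condition holds and the suboptimality exceeds }\varepsilon)\le\delta .$$

Let $\iota=p+\log(2dHMN|\mathcal X||\mathcal A|/\delta)$, and let $\widetilde O$ hide powers of $\iota$. Our benchmark is the standard error bound of pooled LSVI,
$$\varepsilon_\star=C_\star H^2\kappa\sqrt{d\iota/N},$$
where $C_\star\ge1$ is the absolute constant of Lemma B.2.

## 4 Algorithm Design

For $w\in\mathbb R^d$, let $V_{h,w}(x)$ be $\max_a\{r_h(x,a)+\phi(x,a)^\top w\}$ clipped to $[0,2H]$. The greedy policy picks a maximizing action. Let $\mathrm{rd}$ round each coordinate toward zero to a multiple of $2^{-\lceil\log_2(dN)\rceil}$.

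**The $H$-Round Baseline.** The backward synchronization of Liang et al. (2026), applied once to fixed data, works as follows. Start with $V_{H+1}=r_{H+1}$. For $h=H,\dots,1$, the sites send $\Sigma_h^m$ and $b_h^m(V_{h+1})$, and the server returns
$$w_h=\mathrm{rd}\Big(\Lambda_h^{-1}\sum_m b_h^m(V_{h+1})\Big),\qquad V_h=V_{h,w_h}.\tag{1}$$
This computes pooled LSVI with $O(Md^2H\iota)$ bits. By Lemmas B.2 and B.3, it is $(2\varepsilon_\star,\delta)$-accurate under pooled coverage $\kappa$.

**Sample-Corrected LSVI.** To use fewer rounds, each site reports on all steps at once, using reference weights $\bar w_h^m$. Write $\bar V_h^m=V_{h,\bar w_h^m}$ and $\bar V^m_{H+1}=r_{H+1}$. The algorithm has a contraction parameter $\omega\in(0,1]$, which sets the sample size
$$K=\big\lceil 36H^2\kappa^2\iota/(M\omega^2)\big\rceil .$$

> **Algorithm 1: Server**
>
> For $t=1,\dots,R$:
> 1. Receive the messages of round $t$, and set $V_{H+1}=r_{H+1}$.
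> 2. For $h=H,\dots,1$, compute
> $$\hat b_h=\sum_m\Big[b_h^m(\bar V_{h+1}^m)+\frac nK\sum_{(x,a,x')\in\mathcal S_h^m}\phi(x,a)\,(V_{h+1}-\bar V_{h+1}^m)(x')\Big],$$
> and set $w_h=\mathrm{rd}(\Lambda_h^{-1}\hat b_h)$ and $V_h=V_{h,w_h}$.
> 3. Broadcast $(w_h)_{h\le H}$, which become the new reference weights.
>
> Output the greedy policy for the final weights.

> **Algorithm 2: Site $m$**
>
> For a *cold start*, set $\bar w_h^m=0$. For a *warm start*, obtain $\bar w_h^m$ by running (1) on the local data alone. Then, for $t=1,\dots,R$:
> 1. If $t=1$, send $\Sigma_h^m$ and $\bar w_h^m$ for all $h$.
> 2. For every $h$, send $b_h^m(\bar V_{h+1}^m)$ and a multiset $\mathcal S_h^m$ of $K$ fresh, independent, uniform draws from $\mathcal D_h^m$.
> 3. Replace the reference weights by the broadcast weights.

**Why the Error Contracts.** Given the data and $V_{h+1}$, the vector $\hat b_h$ is an unbiased estimate of $\sum_m b_h^m(V_{h+1})$. Its error is proportional to the distance between $V_{h+1}$ and the references. Each round therefore reduces the error at all steps together. This algorithm, unlike the baseline, reveals some individual transitions to the server.

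## 5 Theoretical Guarantees

Below, $c>0$ denotes a sufficiently small absolute constant, and $L=\log(400HN)$. In the lower bounds, $N\ge4$ is even.

### 5.1 Weak Coverage

**Theorem 1 (Necessity of $H$ rounds).** Let $H\ge2$ and $1\le\kappa\le\sqrt N$. There is a specification with $M=2$, $d=O(H^2\log^2N)$, $|\mathcal X|,|\mathcal A|\le N$ and $p=O(L)$ for which the following holds. Every protocol with at most $H-1$ rounds that is $(1/40,1/10)$-accurate under pooled coverage $\kappa$ has
$$B\ \ge\ \frac{c\,\kappa^4}{N H^{13}L^{9}}-1 .$$

The proof is in Appendix C. Take $\kappa=\sqrt N/\Gamma$, where $\Gamma$ is a sufficiently large polynomial in $H$ and $\log N$. The baseline then has vanishing suboptimality and uses $\mathrm{poly}(H,\log N)$ bits. With one round fewer, constant accuracy costs $N/\mathrm{poly}(H,\log N)$ bits. Sending all the data costs $O(NH\log N)$ bits, so both the threshold $H$ and the exponent of $N$ are optimal.

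The guarantee of pessimistic value iteration (Jin et al., 2021) is at most $\widetilde O(dH^2\kappa/\sqrt N)$ under pooled coverage. Theorem 1 thus also applies to any protocol that attains this guarantee up to $\mathrm{poly}(d,H,\log N)$ factors.

The theorem has a streaming consequence as well. An algorithm that makes $P$ passes over the concatenated logs with $S$ bits of memory yields a protocol with $2P$ rounds in which the sites send $2PS$ bits. On these instances, fewer than $H/2$ passes therefore require memory $N/\mathrm{poly}(H,\log N)$.

### 5.2 Strong Pooled Coverage

**Theorem 2 (Upper bound for $R$ rounds).** Let $1\le R\le H$. With a cold start and $\omega=\frac12(\kappa/\sqrt N)^{1/R}$, Algorithms 1 and 2 are $(10\varepsilon_\star,\delta)$-accurate under pooled coverage $\kappa$, and
$$B=\widetilde O\Big(MdH(d+R)+RH^3\kappa^2\,(N/\kappa^2)^{1/R}\Big).$$

**Theorem 3 (Lower bound for $R$ rounds).** Let $1\le R<H$ and $N^{-1/2}\le\varepsilon\le1$, and let $16\lceil\log_2N\rceil\le\kappa\le\sqrt N$. There is a specification with $M=2$, $d=O(\log^2N)$, $|\mathcal X|,|\mathcal A|\le N$ and $p=O(L)$ for which the following holds. Every $R$-round protocol that is $(\varepsilon,1/10)$-accurate under pooled coverage $\kappa$ has
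$$B\ \ge\ \frac{c\,\varepsilon^{-2/R}}{R^2L^3}-2RL .$$

The proofs are in Appendices D and E. For polylogarithmic $\kappa$ and $\varepsilon=10\varepsilon_\star$, the two bounds agree up to factors and additive terms polynomial in $H$ and $\log N$. If the other parameters are also polylogarithmic in $N$, polylogarithmic communication takes
$$\Theta\big(\min\{H,\ \log N/\log\log N\}\big)$$
rounds. For fixed $H$, the last round again makes a large difference: the cost falls from about $N^{1/(H-1)}$ to $\mathrm{polylog}\,N$.

### 5.3 Local Coverage

**Theorem 4 (One round).** With a warm start, $R=1$ and $\omega=M^{-1/2}$, Algorithms 1 and 2 are $(6\varepsilon_\star,\delta)$-accurate under local coverage $\kappa$, and
$$B=\widetilde O\big(M(d^2H+H^3\kappa^2)\big).$$

The proof is in Appendix D. The error bound for a site working alone is of order $\sqrt M\,\varepsilon_\star$, so one round gains the full factor $\sqrt M$. Theorem 3 with $R=1$ shows that pooled coverage cannot replace local coverage here.

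## 6 Conclusion

Communication-efficient offline RL in linear MDPs requires all $H$ rounds of backward induction in the worst case. Strong pooled coverage replaces this requirement by the trade-off $N^{1/R}$, and strong local coverage removes the need for interaction. We have not optimized the polynomial factors in $H$ and $d$, and our bounds do not match for intermediate values of $\kappa$. The hard instances also use many actions, so the case of a constant number of actions remains open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
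- C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
- M. I. Jordan, J. D. Lee, Y. Yang. Communication-efficient distributed statistical inference. JASA, 2019.
- W. Kautz, R. Singleton. Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory, 1964.
- Z. Liang, H. Zhang, L. Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.
- J. I. Munro, M. S. Paterson. Selection and sorting with limited storage. Theoretical Computer Science, 1980.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Computing, 1993.
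- S. Salgia, Y. Chi. The sample-communication complexity trade-off in federated Q-learning. NeurIPS, 2024.
- O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- I. F. Shihab. Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming. arXiv:2604.18615, 2026.
- A. Sidford, M. Wang, X. Wu, Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. SODA, 2018.
- J. Woo, L. Shi, G. Joshi, Y. Chi. Federated offline reinforcement learning: Collaborative single-policy coverage suffices. ICML, 2024.
- M. Yin, Y. Duan, M. Wang, Y.-X. Wang. Near-optimal offline reinforcement learning with linear representation: Leveraging variance information with pessimism. ICLR, 2022.
- D. Zhou, Y. Zhang, A. Sonabend-W, Z. Wang, J. Lu, T. Cai. Federated offline reinforcement learning. JASA, 2024.
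- J. Ziomek, J. Wang, Y. Yang. Settling the communication complexity for distributed offline reinforcement learning. arXiv preprint, 2022.

## Appendix A. Auxiliary Notation

Both lower bounds use the following family of two-site problems. "Power of two" includes negative exponents.

**Parameters.** Fix powers of two $\eta,\alpha\le1/2$ and a chain length $2\le H'\le H$. Let $\ell=\lceil\log_2N\rceil$, let $q$ be the least power of two with $q\ge\ell/\eta$, and let $D=q^2$. Let $k$ be a power of two with
$$q\le k\le N/(16DL).\tag{2}$$
Put $\mathcal J=\mathbb F_2^{\log_2k}$ and $\chi_j(y)=(-1)^{\langle j,y\rangle}$ for $j,y\in\mathcal J$. Write $\mathbf 1_j$ for the $j$-th unit vector of $\mathbb R^{\mathcal J}$.

**A set system.** Following Kautz and Singleton (1964), identify $[D]$ with $\mathbb F_q^2$. Choose $k$ distinct polynomials over $\mathbb F_q$ of degree at most $\ell$, forming a collection closed under adding constants. This is possible because $q$ divides $k$ and $k\le q^\ell$. Let $(S_j)_{j\in\mathcal J}$ be their graphs. Then $|S_j|=q$, distinct sets share at most $\ell\le\eta q$ points, and each $i\in[D]$ belongs to exactly $k/q$ sets.

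**States.** Let $\mathcal X=\mathcal J\times\{\pm1\}$ and $f_j(y,z)=\mathbb 1\{z=\chi_j(y)\}$. For $g\in\mathbb R^{\mathcal J}$, put $\check g=\sum_jg(j)\chi_j$. If $\|\check g\|_\infty\le1$, then $\nu_g(y,z)=(1+z\check g(y))/(2k)$ is a distribution on $\mathcal X$. Under it, $y$ is uniform and $\mathbb E[z\mid y]=\check g(y)$. Orthogonality of the characters gives
$$\mathbb E_{\nu_g}f_j=\frac{1+g(j)}2,\qquad \sum_y\check g(y)^2=k\|g\|_2^2,\qquad\|g\|_\infty\le\|\check g\|_\infty.\tag{3}$$

**Actions and transitions.** Let $d=2D$, with standard basis $(\mathbf e_i,\mathbf e_i')_{i\in[D]}$. Features depend only on the action, and there are three kinds of actions:

- *main action* $j\in\mathcal J$ has feature $q^{-1}\sum_{i\in S_j}\mathbf e_i$;
- *probe* $i\in[D]$ has feature $\alpha\mathbf e_i+(1-\alpha)\mathbf e_i'$;
- *control* $i\in[D]$ has feature $\mathbf e_i'$.

The coordinates of $\mu_h$ along $\mathbf e_i$ and $\mathbf e_i'$ are $\nu_{g_{h,i}}$ and $\nu_{g'_{h,i}}$, where the vectors $g_{h,i},g'_{h,i}$ are unknown. They are zero for $h>H'$. All features are probability vectors, so Definition 1 holds whenever these measures are distributions. By (2), $|\mathcal X|,|\mathcal A|\le N$.

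**Rewards.** At step $h\le H'$, main action $j$ earns $c_hf_j(x)$, where $c_h\in[0,1]$ is known and $c_1=0$. Probes and controls earn nothing. At step $H'+1$ the reward is $f_0(x)$ regardless of the action, and any later rewards vanish. We set $c_{H'+1}=1$ and $j_{H'+1}=0$.

**Behavior policies.** At each step, one designated site plays a uniformly random probe and the other plays a uniformly random control. A logged transition is described by the action index $i$ and the next state $(y,z)$. The collection of all pairs $(i,y)$ is the *design*. These pairs are independent and uniform in every MDP of the family. Given the design, the signs $z$ are independent.

Let $\lambda=N/(2Dk)$. The design is *balanced* if every pair $(i,y)$ occurs between $\lambda/2$ and $2\lambda$ times at each site and step.

## Appendix B. Auxiliary Lemmas

**Lemma B.1 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $\phi_1,\dots,\phi_T$ be predictable vectors, and let $\epsilon_1,\dots,\epsilon_T$ be adapted and conditionally centered and $\sigma$-sub-Gaussian. Put $\Lambda=I+\sum_i\phi_i\phi_i^\top$. With probability at least $1-\delta'$,
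$$\Big\|\sum_i\phi_i\epsilon_i\Big\|^2_{\Lambda^{-1}}\le2\sigma^2\log\big(\det(\Lambda)^{1/2}/\delta'\big).$$

Every weight vector computed in Section 4 lies in the set $\mathcal W$ of grid points with $\|w\|_\infty\le4HN$, and $\log|\mathcal W|=O(d\iota)$. Let $\mathcal V_h=\{V_{h,w}:w\in\mathcal W\}$ for $h\le H$, and $\mathcal V_{H+1}=\{r_{H+1}\}$.

**Lemma B.2 (Regression error).** For an absolute constant $C_\star\ge1$, the following holds with probability at least $1-\delta/2$. If the data have pooled coverage $\kappa$, then for all $x,a,h$ and $V\in\mathcal V_{h+1}$,
$$\Big|\phi(x,a)^\top\Lambda_h^{-1}\sum_mb_h^m(V)-\mathbb P_hV(x,a)\Big|+\frac1N\le\frac{\varepsilon_\star}H .$$
If they have local coverage $\kappa$, the same holds for each site's own regression, with $\sqrt M\varepsilon_\star$ in place of $\varepsilon_\star$.

*Proof.* Fix $h$ and $V$, and let $\theta=\sum_xV(x)\mu_h(x)$. Then $\mathbb P_hV=\phi^\top\theta$ and $\|\theta\|_2\le2H\sqrt d$. For the $i$-th transition, $\epsilon_i=V(x_i')-\phi_i^\top\theta$ is conditionally centered and $H$-sub-Gaussian. We have
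$$\Lambda_h^{-1}\sum_mb_h^m(V)-\theta=\Lambda_h^{-1}\Big(\sum_i\phi_i\epsilon_i-\theta\Big).$$
Apply Lemma B.1 with a union bound over $h$, over $V$, and over the $M+1$ local and pooled data sets. Since $\det\Lambda_h\le(1+N)^d$, Cauchy–Schwarz bounds the error by $C_0H\sqrt{d\iota}\,\|\phi(x,a)\|_{\Lambda_h^{-1}}$ for an absolute constant $C_0$. The last norm is at most $\kappa/\sqrt N$, and its local counterpart is at most $\kappa/\sqrt n$. Take $C_\star=C_0+1$. ∎

The term $1/N$ accounts for $\mathrm{rd}$, which changes $\phi^\top w$ by at most that amount.

**Lemma B.3 (Residuals control values).** Let $V_h=V_{h,w_h}$ and $V_{H+1}=r_{H+1}$. Suppose that $|\phi^\top w_h-\mathbb P_hV_{h+1}|\le\varrho$ for all $x,a,h$. Then $\|V_h-V_h^\star\|_\infty\le H\varrho$ for all $h$, and the greedy policy $\pi$ has suboptimality at most $2H\varrho$.

*Proof.* Clipping cannot increase the distance to a number in $[0,2H]$. The Bellman equations therefore give
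$$\|V_h-V_h^\star\|_\infty\le\varrho+\|V_{h+1}-V_{h+1}^\star\|_\infty .$$
Because $\pi$ attains the maximum defining $V_h$, the same inequality holds with $V^\pi$ in place of $V^\star$. Iterate both inequalities and add them. ∎

The next two lemmas concern the family of Appendix A.

**Lemma B.4 (A chain of optimal actions).** Suppose that there are $j_h\in\mathcal J$, $\beta_h\in\mathbb R$ and $\gamma_h>0$ such that, for all $h\le H'$ and $i\in[D]$,

1. $g_{h,i}(j_{h+1})=\beta_h-\gamma_h\mathbb 1\{i\notin S_{j_h}\}$;
2. $g'_{h,i}(j_{h+1})\le\beta_h-\gamma_h/4$;
3. $c_h\le(1-\eta)\gamma_hc_{h+1}/2$.

Then every policy with suboptimality less than $c_2\gamma_1/32$ has $j_1$ as its most likely first action.

*Proof.* We show by backward induction that $V_h^\star-c_hf_{j_h}$ is constant. This holds at step $H'+1$. If it holds at step $h+1$, then by (3),
$$\mathbb P_hV_{h+1}^\star(x,a)=C_h+c_{h+1}\psi_a/2$$
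for a constant $C_h$. Here $\psi_a$ is the average of the numbers $g_{h,i}(j_{h+1})$ and $g'_{h,i}(j_{h+1})$, weighted by the feature of $a$.

We have $\psi_{j_h}=\beta_h$. For any other main action, $\psi_a\le\beta_h-(1-\eta)\gamma_h$. Such an action gains at most $c_h$ in immediate reward, which by condition 3 does not exceed its loss. For probes and controls, $\psi_a\le\beta_h-\gamma_h/8$ and the reward is zero. Hence $j_h$ is optimal in every state, which completes the induction.

Since $c_1=0$, every first action other than $j_1$ loses at least $c_2\gamma_1/16$. A policy as in the statement thus plays $j_1$ with probability greater than $1/2$. ∎

**Lemma B.5 (Coverage of the hard instances).** The design is balanced with probability at least $0.99$. A balanced design gives pooled coverage $2q/\alpha$.

*Proof.* There are $2HDk\le HN$ counts, each binomial with mean $\lambda\ge8L$. By the Chernoff bound, each leaves $[\lambda/2,2\lambda]$ with probability at most $2\exp(-L)$. A union bound proves the first claim.

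In a balanced design, each probe and each control is logged at least $N/(4D)$ times at every step. Also,
$$\mathbf e_i=\alpha^{-1}\big(\phi_{\text{probe }i}-(1-\alpha)\phi_{\text{control }i}\big).$$
As $q\ge2$, every feature $\phi$ is a linear combination of probe and control features whose squared coefficients sum to at most $\alpha^{-2}$. By Cauchy–Schwarz,
$$\phi\phi^\top\preceq\frac{4D}{\alpha^2N}(\Sigma_h^1+\Sigma_h^2).\qquad∎$$

## Appendix C. Proof of Theorem 1

We use Appendix A with $H'=H$. Let $\eta$ be the power of two in $(\frac1{4H},\frac1{2H}]$, so that $8\le q\le8H\ell$. Let $\alpha$ be the least power of two with $\alpha\ge2q/\kappa$. Put $\tau=100HD\alpha$, and let $k$ be the largest power of two with $128k\tau^2L\le1$. Then
$$k=\Theta\Big(\frac{\kappa^2}{LH^2D^3}\Big).\tag{4}$$
We will prove that $B\ge c\kappa^4/(NLH^5D^4)-1$. This implies the theorem because $D=O(H^2L^2)$. If $k<q$, the bound is trivial by (4) and $\kappa^2\le N$. We may therefore assume $k\ge q$. Then $\alpha\le1/100$, and (2) holds because $\alpha\ge N^{-1/2}$.

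**The instances.** Define the convex body
$$\mathcal C=\big\{v=(v_{h,i})\in(\mathbb R^{\mathcal J})^{H\times D}:\ \|v_{h,i}\|_\infty\le\tau,\ \|\check v_{h,i}\|_\infty\le1/4\ \text{ for all }h,i\big\}.$$
It is a product over the blocks $(h,i)$. Draw a *mask* $v$ uniformly from $\mathcal C$. Independently, draw *pointers* $j_1,\dots,j_H$ independently and uniformly from $\mathcal J$. Set
$$g_{h,i}=\big(2\cdot\mathbb 1\{i\in S_{j_h}\}-1\big)\mathbf 1_{j_{h+1}},\qquad g'_{h,i}=\frac{v_{h,i}}{1-\alpha},\qquad c_h=1-(H+1-h)\eta\quad(h\ge2).$$
The precision is $p=O(L)$. Since $\|\check g'_{h,i}\|_\infty\le1/2$, Lemma B.4 applies with $\beta_h=1$ and $\gamma_h=2$. As $c_2\ge1/2$, a policy with suboptimality at most $1/40$ identifies $j_1$.

Site 1 always plays probes and site 2 always plays controls. Put
$$\Delta=(\alpha g_{h,i})_{h,i},\qquad u=v+\Delta .$$
The next-state laws at site 1 are $\nu_{u_{h,i}}$, and those at site 2 are $\nu_{v_{h,i}/(1-\alpha)}$. These laws make sense for arbitrary $u,v\in\mathcal C$.

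**Factorization.** Fix a balanced design and the public randomness, which includes the server's coins. For any parameters $u,v\in\mathcal C$, the signs and private coins of the two sites are independent. The probability of a full or partial transcript $\Pi$ is thus $F_\Pi(u)G_\Pi(v)$. Here $F_\Pi(u)$ is the probability that site 1 produces its messages in $\Pi$ when it receives the replies determined by $\Pi$, and $G_\Pi$ is defined likewise.

Each factor is the expectation of a $[0,1]$-valued function of one site's signs. It is a polynomial in the parameter and is either positive on $\mathcal C$ or identically zero. We discard transcripts that have a zero factor.

### C.1 Supporting Lemmas

**Lemma C.1 (The mask absorbs the shift).** For all pointers, $\Pr_v(v+\Delta\in\mathcal C)\ge0.98$.

**Lemma C.2 (Gradient bound).** If $F$ is a factor of either site, then on $\mathcal C$,
$$\|\nabla\log F\|_2^2\le\frac{32N}{D}\log\frac1F .$$

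**Lemma C.3 (Insensitivity to hidden shifts).** Consider at most $2^B$ pairs of factors with $\sum_\Pi F_\Pi(u)G_\Pi(v)=1$ for all $u,v\in\mathcal C$. Let $o$ be a fixed vector, and let $\xi$ be a random vector each of whose coordinates has expected absolute value at most $\alpha/k$. Call $(\Pi,v)$ *sensitive to $\xi$* if the points $v$, $v+o$, $v+\xi$, $v+o+\xi$ all lie in $\mathcal C$ and
$$\Big|\log\frac{F_\Pi(v+o+\xi)}{F_\Pi(v+o)}\Big|+\Big|\log\frac{G_\Pi(v+\xi)}{G_\Pi(v)}\Big|>1 .$$
Then
$$\mathbb E_\xi\sum_\Pi\int\mathbb 1\{(\Pi,v)\text{ is sensitive to }\xi\}\,F_\Pi(v+o)G_\Pi(v)\,\frac{dv}{\mathrm{vol}(\mathcal C)}\ \le\ \zeta:=24\alpha\sqrt{\frac{HNB}k}.$$

### C.2 Proof of Theorem 1

By adding empty rounds, assume $R=H-1$. Let $\hat\jmath$ be the most likely first action of the output policy.

**Step 1: Fix the design.** For every mask and all pointers, accuracy and Lemma B.5 show that, with probability at least $0.89$, the design is balanced and $\hat\jmath=j_1$. The design and the public randomness are independent of the mask and pointers. By Lemma C.1, we can therefore fix a balanced design and public randomness such that
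$$\mathsf P(\hat\jmath=j_1)\ge0.87,\qquad\text{where }\mathsf P(E):=\Pr(E\cap\{u\in\mathcal C\}).\tag{5}$$

**Step 2: Define progress after $t$ rounds.** Let $\Delta^t$ agree with $\Delta$ on the last $t$ steps and vanish on the others. It depends only on $j_{H-t+1},\dots,j_H$, and $\Delta^0=0$. Let $F_t$ and $G_t$ be the factors for the realized messages of sites 1 and 2 in rounds $1,\dots,t$, with $F_0=G_0=1$. Define
$$\mathcal E_t^1=\{F_t(u)\le3F_t(v+\Delta^t)\},\qquad\mathcal E_t^2=\{G_t(v)\le3G_t(u-\Delta^t)\}.$$
These events say that a site's messages remain likely if the shifts at the first $H-t$ steps are deleted. Both hold for $t=0$.

**Step 3: Bound the probability of a first failure.** We claim that, for $1\le t\le R$,
$$\mathsf P(\mathcal E^2_{t-1}\setminus\mathcal E_t^1)\le3\zeta,\qquad\mathsf P(\mathcal E^1_{t-1}\setminus\mathcal E_t^2)\le3\zeta.\tag{6}$$
Condition on $j_{H-t+2},\dots,j_H$, which fixes $o=\Delta^{t-1}$. For $h\le H-t$, block $(h,i)$ of $\Delta-\Delta^t$ has a single nonzero entry. This entry has magnitude $\alpha$ and lies at position $j_{h+1}$, which is still uniform. All other blocks vanish. Hence $\xi=\pm(\Delta-\Delta^t)$ meets the requirement of Lemma C.3.

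For the first inequality, consider the partial transcript consisting of the first $t-1$ rounds and the round-$t$ message of site 1. Together with the mask and pointers, it determines both $\mathcal E^2_{t-1}$ and $\mathcal E_t^1$. Put $v'=u-o$. On $\mathcal E^2_{t-1}$, the probability of this partial transcript is
$$F_t(u)G_{t-1}(v)\le3F_t(v'+o)G_{t-1}(v').$$
Take $\xi=\Delta^t-\Delta$, so that $v'+o+\xi=v+\Delta^t$. Each block of $v'$, $v'+o$, $v'+\xi$ and $v'+o+\xi$ equals the corresponding block of $u$ or of $v$. All four points therefore lie in $\mathcal C$. If $\mathcal E_t^1$ fails, the partial transcript and $v'$ are sensitive to $\xi$, because $\log3>1$. For fixed pointers, $v\mapsto v'$ is a translation. Changing variables and applying Lemma C.3 gives the bound $3\zeta$.

For the second inequality, use the first $t-1$ rounds and the round-$t$ message of site 2. On $\mathcal E^1_{t-1}$, this partial transcript has probability
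$$F_{t-1}(u)G_t(v)\le3F_{t-1}(v+o)G_t(v).$$
Take $\xi=\Delta-\Delta^t$, so that $v+\xi=u-\Delta^t$. The four required points again consist of blocks of $u$ and $v$. Failure of $\mathcal E_t^2$ implies sensitivity, and Lemma C.3 completes the proof of (6).

Summing (6) over the first round in which either event fails gives
$$\mathsf P(\mathcal E_R^1\text{ fails})\le6R\zeta .$$

**Step 4: The first pointer stays hidden.** On $\mathcal E_R^1\cap\{u\in\mathcal C\}$, we have $v+\Delta^R\in\mathcal C$, and the full transcript has probability at most $3F_R(v+\Delta^R)G_R(v)$. Since $R=H-1$, the vector $\Delta^R$ does not depend on $j_1$. The transcript determines $\hat\jmath$. Averaging first over $j_1$ and then summing over transcripts yields
$$\mathsf P(\{\hat\jmath=j_1\}\cap\mathcal E_R^1)\le3/k\le3/8 .$$

**Step 5: Combine.** By (5), $6H\zeta\ge0.87-3/8$. Using (4) and $\alpha^2\le16D/\kappa^2$, we obtain
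$$B=\Omega\Big(\frac{k}{H^3\alpha^2N}\Big)=\Omega\Big(\frac{\kappa^4}{NLH^5D^4}\Big).\qquad∎$$

### C.3 Proof of Supporting Lemmas

*Proof of Lemma C.1.* Let $\tilde v$ be uniform on the cube $[-\tau,\tau]^{HDk}$, which contains $\mathcal C$. The desired probability is at least $\Pr(\tilde v\in\mathcal C,\ \tilde v+\Delta\in\mathcal C)$. Since $\alpha\le1/8$, both memberships hold under the following two conditions.

1. All $HDk$ sums $\sum_j\tilde v_{h,i}(j)\chi_j(y)$ have absolute value at most $1/8$.
2. The $HD$ coordinates of $\tilde v$ in the support of $\Delta$ have absolute value at most $\tau-\alpha$.

By Hoeffding's inequality, the first fails with probability at most $2HDk\exp(-1/(128k\tau^2))\le1/200$. The second fails with probability at most $HD\alpha/\tau=1/100$. ∎

*Proof of Lemma C.2.* Write $F(u)=\mathbb E_u[a]$, where $a\in[0,1]$ is a function of the site's signs. A sign $z$ logged at $(h,i,y)$ has mean $\bar z=\theta\check u_{h,i}(y)$. Here $\theta=1$ for site 1 and $\theta=1/(1-\alpha)$ for site 2, so $\theta\le2$ and $|\bar z|\le1/2$.

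The derivative of the log-likelihood in a unit direction $\xi$ is
$$Z=\sum_{\text{logged signs}}\theta\,\check\xi_{h,i}(y)\,\frac{z}{1+z\bar z}.$$
The summands are independent and centered, and each is at most $4|\check\xi_{h,i}(y)|$ in absolute value. Balance and (3) give $\sum\check\xi_{h,i}(y)^2\le2\lambda k=N/D$, where the sum is again over logged signs. Hoeffding's lemma then gives $\mathbb E_u\exp(sZ)\le\exp(8s^2N/D)$.

Let $\mathbb Q$ have density $a/F(u)\le1/F(u)$ with respect to the law of the signs. Then $\langle\nabla\log F(u),\xi\rangle=\mathbb E_{\mathbb Q}Z$. By Jensen's inequality, for $s>0$,
$$s\,\mathbb E_{\mathbb Q}Z\le\log\mathbb E_{\mathbb Q}\exp(sZ)\le\log\frac1{F(u)}+\frac{8s^2N}D .$$
Optimizing over $s$ and then over $\xi$ proves the lemma. ∎

*Proof of Lemma C.3.* Let $\mathcal C'=\{v:\ v\in\mathcal C,\ v+o\in\mathcal C\}$, which is convex. On $\mathcal C'$, define $P_\Pi(v)=F_\Pi(v+o)G_\Pi(v)$ and
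$$\Psi_{\Pi,\xi}(v)=|\langle\nabla\log F_\Pi(v+o),\xi\rangle|+|\langle\nabla\log G_\Pi(v),\xi\rangle| .$$
Set both functions to zero outside $\mathcal C'$.

Suppose that $(\Pi,v)$ is sensitive to $\xi$. Then the segment from $v$ to $v+\xi$ lies in $\mathcal C'$, and $\int_0^1\Psi_{\Pi,\xi}(v+s\xi)\,ds>1$. Let $s_0$ be the first time at which the running integral reaches $1$. For $s\le s_0$, the function $\log P_\Pi$ has changed by at most $1$, so $P_\Pi(v+s\xi)\ge P_\Pi(v)/3$. Consequently,
$$\mathbb 1\{\text{sensitive}\}\,P_\Pi(v)\le3\int_0^1P_\Pi(v+s\xi)\,\Psi_{\Pi,\xi}(v+s\xi)\,ds .$$
Integrate over $v$ and use translation invariance of Lebesgue measure. The quantity in the lemma is then at most
$$3\int_{\mathcal C'}\sum_\Pi P_\Pi(v)\,\mathbb E_\xi\Psi_{\Pi,\xi}(v)\,\frac{dv}{\mathrm{vol}(\mathcal C)}.\tag{7}$$

For any fixed $w\in\mathbb R^{HDk}$, we have $\mathbb E|\langle w,\xi\rangle|\le(\alpha/k)\|w\|_1\le\alpha\sqrt{HD/k}\,\|w\|_2$. Applying Lemma C.2 to both factors and using $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$ gives
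$$\mathbb E_\xi\Psi_{\Pi,\xi}(v)\le8\alpha\sqrt{HN/k}\ \sqrt{\log(1/P_\Pi(v))}.$$
For each $v\in\mathcal C'$, the numbers $P_\Pi(v)$ form a distribution on at most $2^B$ points. Its entropy is at most $B$, so Jensen's inequality gives $\sum_\Pi P_\Pi\sqrt{\log(1/P_\Pi)}\le\sqrt B$. Substituting into (7) finishes the proof. ∎

## Appendix D. Proof of Theorems 2 and 4

For the weights computed in round $t$, define
$$\varrho_t=\max_{h,x,a}|\phi(x,a)^\top w_h-\mathbb P_hV_{h+1}(x,a)|,\qquad E_t=\max_h\|V_h-V_h^\star\|_\infty .$$
Let $E_0=\max_{m,h}\|\bar V_h^m-V_h^\star\|_\infty$ for the initial references. By Lemma B.3, $E_t\le H\varrho_t$ for $t\ge1$, and the output has suboptimality at most $2H\varrho_R$.

### D.1 Supporting Lemma

**Lemma D.1 (Contraction).** With probability at least $1-\delta$, the event of Lemma B.2 holds, and pooled coverage $\kappa$ implies
$$H\varrho_t\le2\varepsilon_\star+\omega E_{t-1}\qquad\text{for all }t\le R .$$

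*Proof.* Fix data with pooled coverage, a round $t$, a step $h$, and a feature $\phi=\phi(x,a)$. Condition on the samples of earlier rounds and on the samples for steps after $h$ in round $t$. This fixes $V_{h+1}$ and the references. Let $U=\max_m\|V_{h+1}-\bar V_{h+1}^m\|_\infty$, so that $U\le E_t+E_{t-1}$.

The sampling error $\phi^\top\Lambda_h^{-1}(\hat b_h-\sum_mb_h^m(V_{h+1}))$ is the centered sum of $MK$ independent terms of the form
$$\frac nK\,\phi^\top\Lambda_h^{-1}\phi_i\,(V_{h+1}-\bar V_{h+1}^m)(x_i').$$
Put $\sigma^2=\kappa^2/(MK)$. Coverage gives $|\phi^\top\Lambda_h^{-1}\phi_i|\le\kappa^2/N$, so each term is at most $\sigma^2U$ in absolute value. Their second moments sum to at most
$$\frac nKU^2\sum_{i=1}^N(\phi^\top\Lambda_h^{-1}\phi_i)^2\le\frac nKU^2\|\phi\|^2_{\Lambda_h^{-1}}\le\sigma^2U^2 .$$
The choice of $K$ gives $\sigma\sqrt\iota\le\omega/(6H)$. By Bernstein's inequality, except with probability $2\exp(-2\iota)$, the sampling error is at most
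$$U\big(2\sigma\sqrt\iota+\tfrac83\sigma^2\iota\big)\le3U\sigma\sqrt\iota\le\frac{\omega U}{2H}.$$
Since $R\le H$, a union bound over $(t,h,x,a)$ has total probability at most $\delta/2$.

Adding the regression and rounding errors of Lemma B.2 gives
$$H\varrho_t\le\varepsilon_\star+\frac\omega2(E_t+E_{t-1}).$$
Now use $E_t\le H\varrho_t$ and $\omega\le1$, and rearrange. ∎

### D.2 Proof of Theorems 2 and 4

**Communication.** Every transmitted number lies on a dyadic grid of precision $O(\iota)$ bits and has magnitude at most $4HN$. Each number, and each transition, can thus be sent exactly with $O(\iota)$ bits. Hence
$$B=O\big(\iota MH(d^2+Rd+RK)\big).$$
In Theorem 2, $MK\le M+144H^2\kappa^2\iota\,(N/\kappa^2)^{1/R}$. In Theorem 4, $K=\lceil36H^2\kappa^2\iota\rceil$. Both cost bounds follow.

**Accuracy in Theorem 2.** We have $E_0\le2H$ and $\omega\le1/2$. Iterating Lemma D.1 gives
$$H\varrho_R\le4\varepsilon_\star+2H\omega^R\le4\varepsilon_\star+H\kappa/\sqrt N\le5\varepsilon_\star .$$
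The suboptimality is at most $10\varepsilon_\star$.

**Accuracy in Theorem 4.** Under local coverage, Lemmas B.2 and B.3 applied at each site give $E_0\le\sqrt M\varepsilon_\star$. Lemma D.1 with $\omega=M^{-1/2}$ then gives $H\varrho_1\le3\varepsilon_\star$. The suboptimality is at most $6\varepsilon_\star$. ∎

## Appendix E. Proof of Theorem 3

### E.1 Supporting Lemma

We need the pointer-chasing bound of Nisan and Wigderson (1993) for simultaneous rounds. We include the argument because the exact number of rounds matters.

**Lemma E.1.** Let $U_1,\dots,U_{R+1}:\mathcal J\to\mathcal J$ be independent uniform tables, held alternately by two sites. Let $a_0=0$ and $a_t=U_t(a_{t-1})$. After $R$ rounds and $B$ bits, the server guesses $a_{R+1}$ with probability at most
$$\frac1k+R\sqrt{\frac{B+R\log_2k}{2k}} .$$

*Proof.* By averaging, we may assume that the protocol is deterministic. Let $W_t$ consist of the first $t$ rounds of messages and $a_1,\dots,a_t$. The inputs consistent with a value of $W_t$ form a product set, so the two sites' tables are independent given $W_t$. Let $\theta_t$ be the expected total variation distance between the law of $a_{t+1}$ given $W_t$ and the uniform law. Then $\theta_0=0$.

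Fix $t\ge1$. Let $Z$ consist of $W_{t-1}$ and the round-$t$ message of the owner of $U_{t+1}$. Let $\mathrm{tv}(Z,j)$ be the distance from uniform of the law of $U_{t+1}(j)$ given $Z$.

Given $W_{t-1}$, both $a_t$ and the other round-$t$ message are functions of the other site's tables. Conditional independence therefore has two consequences. First, $\theta_t=\mathbb E\,\mathrm{tv}(Z,a_t)$. Second, the law of $a_t$ given $Z$ equals its law given $W_{t-1}$. By Pinsker's and Jensen's inequalities,
$$\theta_t\le\theta_{t-1}+\frac1k\sum_j\mathbb E\,\mathrm{tv}(Z,j)\le\theta_{t-1}+\sqrt{\frac1{2k}\sum_jI(U_{t+1}(j);Z)} .$$
The entries of $U_{t+1}$ are independent, so the last sum is at most the entropy of $Z$, which is at most $B+R\log_2k$. Finally, the server's guess is a function of $W_R$ and is correct with probability at most $1/k+\theta_R$. ∎

### E.2 Proof of Theorem 3

**Parameters.** Use Appendix A with $H'=R+1$ and $\eta=\alpha=1/2$. Then $q\le4\ell$, $d=O(\log^2N)$, and $2q/\alpha\le\kappa$. Let $\rho$ be the least power of two with $\rho\ge256\,\varepsilon^{1/R}$. Let $k$ be the largest power of two with
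$$k\le\min\{1/(L\rho^2),\ N/(16DL)\}.$$
Since $N\ge\varepsilon^{-2/R}$, we have $k=\Omega(\varepsilon^{-2/R}/L^3)$. If $k<q$, the claimed bound is nonpositive for small $c$. Otherwise (2) holds and $\rho\le1$.

**Encoding the tables.** Draw independent uniform tables $T_1,\dots,T_{R+1}:\mathcal J\to\mathcal J$, and set $j_h=T_h(j_{h+1})$, starting from $j_{R+2}=0$. Site 1 owns the odd steps and site 2 owns the even steps. At each step the owner plays probes and the other site plays controls. Let $g'_{h,i}=0$, and define
$$g_{R+1,i}=\Big(\mathbb 1\{i\in S_{T_{R+1}(0)}\}-\frac1q\Big)\mathbf 1_0,\qquad g_{h,i}(j)=\rho\Big(\mathbb 1\{i\in S_{T_h(j)}\}-\frac1q\Big)\quad(h\le R).$$

For $h\le R$, each $\check g_{h,i}(y)$ is a sum of $k$ independent centered terms, each with range of length $\rho$. By Hoeffding's inequality, all these sums lie in $[-1,1]$ except with probability
$$2RDk\exp\big(-2/(k\rho^2)\big)\le0.01 .$$
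On this event the tables define a valid linear MDP.

Controls lead to the uniform law on $\mathcal X$, so each site can generate its data from its own tables alone. If one of its tables is invalid, the site uses $g=0$ at that step.

**Recovering the last pointer.** Let $\gamma_{R+1}=1$ and $\gamma_h=\rho$ for $h\le R$. Put $\beta_h=(1-1/q)\gamma_h$, and $c_h=\gamma_hc_{h+1}/4$ for $2\le h\le R+1$. The conditions of Lemma B.4 hold, and
$$\frac{c_2\gamma_1}{32}=\frac{(\rho/4)^R}{32}>\Big(\frac\rho{256}\Big)^R\ge\varepsilon .$$
In particular, each nonzero $c_h$ is a power of two that is at least $N^{-1/2}$, so $p=O(L)$.

By Lemmas B.4 and B.5, an accurate protocol run on the simulated data finds $j_1$ with probability at least $1-0.1-0.01-0.01=0.88$. Apply Lemma E.1 with $U_t=T_{R+2-t}$, so that $a_{R+1}=j_1$. Since $k\ge2$,
$$B+R\log_2k\ \ge\ \frac{2(0.38)^2\,k}{R^2}.$$
The theorem follows from $k=\Omega(\varepsilon^{-2/R}/L^3)$ and $\log_2k\le2L$. ∎
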